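# The Computational Limit of Learning Nonlinear Dynamical Systems from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a polynomial-time algorithm can learn the system $h_{t+1}=\phi(\Theta_\star h_t)+z_t+w_t$ from one trajectory of length $T$, when the excitation and noise are Gaussian and $\phi$ is the ReLU or the softplus. Nonconvex least squares has prediction error of order $1/T$, while gradient descent on a convex loss guarantees $1/\sqrt T$. Assuming the standard polynomial hardness of learning with errors, we prove that no efficient algorithm improves the exponent $1/2$. The hard systems are well specified, have one unknown row, and forget their past in a constant number of steps. For a ReLU neuron that fires a fraction $\alpha$ of the time, about $1/\alpha$ samples determine its weights, whereas about $1/\alpha^2$ are necessary and sufficient in polynomial time. The same obstruction forces efficient adaptive controllers to incur regret nearly $T^{2/3}$ on contractive systems where regret nearly $T^{1/3}$ is statistically achievable.

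## 1 Introduction

Recurrent networks and many control models update their state by applying a nonlinearity to a linear function of the previous state. The standard test case for learning such models is

$$h_{t+1}=\phi(\Theta_\star h_t)+z_t+w_t,\tag{1.1}$$

where $\Theta_\star\in\mathbb R^{n\times n}$ is unknown, $\phi$ acts entrywise, $z_t$ is an observed excitation and $w_t$ is noise.

Sattar and Oymak [1] proved that gradient descent learns a stable system (1.1) with squared error of order $1/T$, provided that $\phi'\ge\gamma>0$. They expected this to extend to the ReLU, and they raised the question of regret guarantees for nonlinear systems. Later work removed the mixing time from the rate [3, 4], but the slope condition remained. Without it, least squares still predicts at rate $1/T$, yet the known efficient guarantees either drop to $1/\sqrt T$ or carry a factor exponential in the dimension [2]. This paper shows that the loss is unavoidable.

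**Contributions:**

- **The optimal efficient rate.** Under the learning with errors (LWE) assumption, no polynomial-time learner has prediction error $\mathrm{poly}(\text{size})\cdot T^{-1/2-c}$, for any $c>0$. This covers all algorithms, including those that do not output a weight matrix. Gradient descent therefore has the best possible exponent.
- **The threshold for ReLU identification.** Gradient descent recovers a neuron with firing rate $\alpha$ once $T$ exceeds roughly $\alpha^{-2}$, with no mixing assumption. A refitting step then matches the least squares bound. We prove that the exponent $2$ cannot be lowered in polynomial time, although least squares needs only $\alpha^{-1}$.
- **Applications.** The barrier extends to contractive systems with binary inputs, to i.i.d. ReLU regression, to leaky ReLUs with small slope, and to adaptive control.

**Organization:** §2 sets up the problem and §3 gives the upper bounds. §4 turns LWE samples into a trajectory. §5 contains the main results and §6 their applications. §7 reviews related work and §8 concludes. Complete proofs are in Appendices A and B.

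**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $h[i]$ is the $i$th entry of $h$, and $a\wedge b=\min(a,b)$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants unless stated otherwise. The ReLU is $x_+=\max(x,0)$ and the softplus is $\log(1+e^x)$. TV and KL denote total variation distance and relative entropy.

## 2 Problem Setup

### 2.1 The System and the Learner

In (1.1) we take $h_0=0$ and independent $z_t\sim\mathcal N(0,I_n)$, $w_t\sim\mathcal N(0,\sigma^2I_n)$. The activation is known, nondecreasing and 1-Lipschitz. One parameter bounds all the scales of the problem.

**Definition 2.1 (Size).** The system has size $\Lambda\ge3$ over horizon $T\ge3$ if $n$, $\sigma$, $1/\sigma$ and $\|\Theta_\star\|_F$ are at most $\Lambda$, and $\max_{t\le T}\|h_t\|\le\Lambda$ with probability at least $1-1/T$. We write $\ell=\log(\Lambda T)$.

As in [1], the system is *$(C_\rho,\rho)$-stable* if moving the initial state from $0$ to $x$, with the same excitation and noise, changes $h_t$ by at most $C_\rho\rho^t\|x\|$.

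A learner sees $(h_t)_{t\le T}$ and $(z_t)_{t<T}$ and outputs arbitrary vectors $\hat f_0,\dots,\hat f_{T-1}$. Its prediction error is

$$\mathcal E=\frac1T\sum_{t<T}\|\hat f_t-\phi(\Theta_\star h_t)\|^2 .$$

For an estimate $\hat\Theta$ we take $\hat f_t=\phi(\hat\Theta h_t)$. Write $\theta_i^\star$ for the $i$th row of $\Theta_\star$. The *firing rate* $\alpha_i$ is the fraction of times $t<T$ at which $\theta_i^{\star\top}h_t>0$.

### 2.2 The Computational Assumption

An algorithm, possibly randomized, is *efficient* if it runs in time polynomial in $T$ and $\Lambda$. It reads real numbers rounded to polynomially many bits. We describe our reductions in real arithmetic; carrying polynomially many extra bits changes their rounded outputs with negligible probability.

Let $s$ be uniform in $\{\pm1\}^k$ and let $Q$ be prime. An LWE sample is a pair $(\xi,\ \xi^\top s+e \bmod Q)$, where $\xi$ is uniform in $\mathbb Z_Q^k$ and $e$ is an independent centered discrete Gaussian of width $Q/k$.

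**Assumption 1 (LWE).** For prime moduli $k^3\le Q\le k^{O(1)}$, every polynomial-time algorithm with access to independent LWE samples finds $s$ with probability $k^{-\omega(1)}$.

Micciancio [13] derives this from the hardness of ordinary LWE with polynomial modulus. That in turn follows from the worst-case hardness of approximating lattice problems within polynomial factors [11, 12]. No subexponential hardness is assumed.

**Theorem 2.2 (Informal result).** Up to factors polynomial in $\Lambda$ and $\ell$, the following bounds are achievable. Under Assumption 1, neither exponent in the last column can be improved.

| | Unlimited computation | Polynomial time |
|---|---|---|
| Prediction error, ReLU or softplus | $T^{-1}$ | $T^{-1/2}$ |
| Samples to recover a ReLU row with firing rate $\alpha$ | $\alpha^{-1}$ | $\alpha^{-2}$ |

## 3 Learning with Least Squares and Gradient Descent

Fix a row $i$ and set $y_t=h_{t+1}[i]-z_t[i]$. *Least squares* minimizes $\sum_t(y_t-\phi(\theta^\top h_t))^2$ over $\|\theta\|\le\Lambda$. *Gradient descent* will mean $\lceil\Lambda^4T\rceil$ projected steps on the same ball, started at $0$ with step size $\Lambda^{-2}$, applied to the convex loss of [7, 8]:

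$$\hat{\mathcal L}(\theta)=\frac1T\sum_{t<T}\big(\Phi(\theta^\top h_t)-y_t\,\theta^\top h_t\big),\qquad \Phi'=\phi .$$

The next two rates are essentially those of [2]. We prove them for our class so that the upper and lower bounds concern the same systems.

**Theorem 3.1 (Prediction).** For a system of size $\Lambda$, with probability $1-O(1/T)$, least squares has $\mathcal E\lesssim\sigma^2n^2\ell/T$ and gradient descent has $\mathcal E\lesssim\sigma\Lambda^2\sqrt{n^3\ell/T}$.

To recover the weights of a ReLU, the state must explore all directions while the neuron is active. This happens even when firing is very rare.

**Lemma 3.2 (Excitation at firing times).** Let $\lambda=1/(40\sqrt\ell)$. With probability $1-O(1/T)$, the following holds for every row with $\alpha_iT\ge Cn\ell$ and every unit vector $v$. At least $\alpha_iT/4$ times satisfy both

$$\theta_i^{\star\top}h_t\ge\lambda\|\theta_i^\star\|\qquad\text{and}\qquad|v^\top h_t|\ge\lambda/2 .$$

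The same holds within either half of the trajectory, with $\alpha_iT$ replaced by the number of firings there.

**Theorem 3.3 (ReLU identification).** Consider a ReLU system of size $\Lambda$. With probability $1-O(1/T)$, the following bounds on $\Delta=\|\hat\theta_i-\theta_i^\star\|$ hold for every row with $\alpha_iT\ge Cn\ell$.

(a) Least squares has $\Delta\wedge\|\theta_i^\star\|\lesssim\sigma\ell\sqrt{n/(\alpha_iT)}$.

(b) Gradient descent has $\Delta\wedge\|\theta_i^\star\|\lesssim\sigma\Lambda\sqrt{n\ell^3/(\alpha_i^2T)}$.

(c) Suppose that $\|\theta_i^\star\|\ge1/\Lambda$, that each half of the trajectory contains at least a quarter of the firings, and that $T\ge C\Lambda^9\ell^4/\alpha_i^2$. Then gradient descent followed by one linear regression has $\Delta\lesssim\sigma\ell\sqrt{n/(\alpha_iT)}$.

The range $\alpha^{-1}\ll T\ll\alpha^{-2}$ is covered only by least squares. The next two sections show that it is computationally hard.

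## 4 Simulating a Single Trajectory

Fix an integer $m\ge100$ and let the even integer $k$ tend to infinity. In the lower bounds, asymptotic notation and the degrees of polynomial running times may depend on $m$. Let $R$ be the power of two in $[k^m,2k^m)$, and let $Q$ be the least prime above $kR$. Set

$$\Omega=\{\text{odd integers in }(-R,R)\},\qquad T=R^{2m-1},\qquad \eta=5k^2R^{-m}.$$

Fix a constant integer $J$ such that $k^J\ge T^2$ for large $k$.

Let $X$ be uniform in $\Omega^{m\times k}$. Our hard neuron will fire when $Xs=0$. Each entry of $Xs$ is distributed as the difference of two i.i.d. variables taking at most $kR$ values, so it vanishes with probability at least $1/(kR)$. Since $|\Omega|=R$, this probability is at most $1/R$. Hence $p=\mathbb P(Xs=0)$, which does not depend on $s$, satisfies

$$R^{-m-1}\le p\le R^{-m}.\tag{4.1}$$

For $f:\{\pm1\}^k\to\mathbb R$ with multilinear expansion $f(s)=\sum_S\hat f_S\prod_{j\in S}s_j$, define

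$$\|f\|_*=\sum_S|\hat f_S|(5k)^{|S|},\qquad f[\tilde s]=\sum_S\hat f_S\prod_{j\in S}\tilde s_j\quad(\tilde s\in\mathbb C^k).$$

This norm is submultiplicative, and $|f[\tilde s]|\le\|f\|_*$ whenever $\|\tilde s\|_\infty\le5k$.

**Lemma 4.1 (Rare events from LWE).** Using LWE samples, one can generate in polynomial time, up to TV distance $k^{-J}$, a triple $(X,Y,\tilde s)$ with the following properties. The matrix $X$ is uniform in $\Omega^{m\times k}$, $|Y|\le4$, $\|\tilde s\|_\infty\le5k$, and for every $f$,

$$\mathbb E\big[Yf[\tilde s]\,\big|\,X\big]=\big(\mathbf 1\{Xs=0\}-\mathrm{err}(X)\big)f(s),\qquad|\mathrm{err}(X)|\le\eta .$$

*Proof sketch.* The indicator is the average of $e^{2\pi\mathrm i\,v^\top Xs/Q}$ over $v\in\mathbb Z_Q^m$. For all but a fraction $\eta$ of these $v$, a small perturbation of $X^\top v$ is close enough to uniform to serve as the coefficient vector of an LWE sample. The signs of the perturbation supply $\tilde s$.

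**Lemma 4.2 (Gaussian responses).** Let $\mathcal D$ be data that determine $X$ and are independent of $(Y,\tilde s)$ given $X$. Let $\mu:\{\pm1\}^k\to\mathbb R$ be computed from $\mathcal D$, with bounded degree and $\|\mu\|_*\le2/k$. In polynomial time one can draw a real number whose law $q$ given $\mathcal D$ satisfies, for some law $q'$,

$$\mathrm{KL}(q\,\|\,q')\le\eta^2,\qquad \mathrm{TV}\big(q',\ \mathcal N(\mu(s)\mathbf 1\{Xs=0\},1)\big)\le k^{-J}.$$

The error $\eta$ enters squared, so nearly $p^{-2}$ responses can be simulated. This is the source of the sharp exponent. The freedom to choose $\mu$ is also needed, because process noise reaches the hard neuron through its unknown weights.

It remains to make (1.1) generate the matrices $X$ from its own Gaussian noise.

**Lemma 4.3 (The hard systems).** Let $\phi$ be the ReLU or the softplus, and let $\sigma=1$. There are matrices $\Theta_s$, $s\in\{\pm1\}^k$, that have zero last column and differ only in their last row $\theta_s$. Let $\mathcal D$ be the history of the first $n-1$ coordinates of the state and excitation. For a constant $t_0$, the following hold.

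(a) Each system has size $\Lambda=R^{15}$ and forgets its initial state exactly after $2m+4$ steps. It is $(C_\rho,1/2)$-stable, with $C_\rho\le R^{91}$ for the softplus and $C_\rho\le T^{17}$ for the ReLU. Moreover $\|\theta_s\|\ge1/\Lambda$, and $\pm s$ can be read off from any vector within $1/\Lambda$ of $\theta_s$.

(b) From $\mathcal D$ one can compute i.i.d. uniform matrices $X_t\in\Omega^{m\times k}$ for $t_0\le t<T$, and a set $\mathcal C\subseteq[t_0,T)$ of *clean* times that is independent of them. Given $(X_t)$, one can sample $\mathcal D$ in polynomial time.

(c) With probability $1-o(1)$, we have $|\mathcal C|\ge T/2$, and one can compute from $\mathcal D$ functions $\mu_t$ of bounded degree with $\|\mu_t\|_*\le2/k$ such that

$$\big|\phi(\theta_s^\top h_t)-\mu_t(s)\mathbf 1\{X_ts=0\}\big|\le k^{-J}\qquad\text{for all } s \text{ and } t_0\le t<T.$$

At clean times, $\mu_t(s)\ge0.9/k$.

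## 5 Main Results

### 5.1 Prediction

**Theorem 5.1 (The slow rate is optimal).** Suppose Assumption 1 holds. Let $\phi$ be the ReLU or the softplus, and let $0<\epsilon<1/20$. For an unbounded sequence of horizons $T$ there are finite families $\mathcal F_T$ of systems (1.1), with $\sigma=1$, that have the following properties.

(a) The members of $\mathcal F_T$ have size $T^\epsilon$, differ in a single row, and forget their initial state after $O(1/\epsilon)$ steps. They are $(C_\rho,1/2)$-stable, with $C_\rho\le T^\epsilon$ for the softplus and $C_\rho\le T^{17}$ for the ReLU.

(b) On a uniformly random member of $\mathcal F_T$, every efficient learner has, with probability $1-o(1)$,

$$\mathcal E>T^{-1/2-\epsilon}.$$

Consequently, for any fixed $c,C>0$, no efficient learner achieves $\mathcal E\le(\Lambda\ell)^CT^{-1/2-c}$ with probability $1/2$ on all stable systems of size $\Lambda$.

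*Proof sketch.* The lemmas of §4 convert LWE samples into a trajectory of $\Theta_s$. An accurate learner identifies almost all the clean times at which $X_ts=0$. These times give exact linear equations for $s$.

On the same systems, least squares has error $O(T^{-1+2\epsilon}\log T)$. The lower bound also holds for an efficiently computable predictor that is trained on one trajectory and evaluated on an independent one.

### 5.2 Identification

**Theorem 5.2 (The firing threshold is optimal).** Suppose Assumption 1 holds, and consider the ReLU families of Theorem 5.1. With probability $1-o(1)$, the unknown row has firing rate $\alpha\ge T^{-1/2-\epsilon}$, and least squares estimates it within $T^{-1/4+2\epsilon}$. Every efficient estimator has error greater than $T^{-\epsilon}$ with probability $1-o(1)$.

Since $\epsilon$ is arbitrary, the requirement $T\ge\mathrm{poly}(\Lambda,\ell)\,\alpha^{-2}$ in Theorem 3.3(c) cannot be weakened to $\mathrm{poly}(\Lambda,\ell)\,\alpha^{-2+c}$ for any efficient method.

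## 6 Applications

Assumption 1 is in force throughout this section.

### 6.1 Contractive Systems and Regression

The experiments in [1] use the state equation

$$h_{t+1}=\phi(Ah_t+Bu_t)+w_t .\tag{6.1}$$

We take $w_t\sim\mathcal N(0,I)$ and an observed input $u_t$ of independent random signs. The size now also bounds $\|B\|_F$ and the input dimension.

**Corollary 6.1.** For both activations, the conclusion of Theorem 5.1(b) holds for families of systems (6.1) of size $T^\epsilon$ in which $B$ is known, $\|A\|\le1/2$ and $A^2=0$.

In these systems the regressors of the unknown row are i.i.d. Thus the exponent $1/2$ of GLMtron [7] is also the best efficient exponent for learning a single ReLU with independent Gaussian label noise.

### 6.2 Leaky ReLU

The fast rates of [1, 2, 3] deteriorate polynomially as the minimum slope $\gamma$ tends to zero. The prediction bound for least squares does not depend on $\gamma$, but an efficient bound must.

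**Corollary 6.2.** For any fixed $c\in(0,1)$ and $C>0$, no efficient learner achieves $\mathcal E\le(\Lambda\ell)^C\gamma^{-1+c}/T$ with probability $1/2$ on all systems (1.1) of size $\Lambda$ with $\phi(x)=\max(x,\gamma x)$, $0<\gamma<1$.

### 6.3 Adaptive Control

For linear quadratic control, efficient algorithms achieve square-root regret [21]. One unknown ReLU can rule this out, even when planning is trivial. Below, the control affects only the cost of the current step. Regret is the sum over time of the excess conditional expected cost of the chosen action over the best action.

**Corollary 6.3.** Let $0<\epsilon<1/20$. For an unbounded sequence of horizons $H$, there are families of ReLU systems (6.1) of size $H^\epsilon$, with $\|A\|\le1/2$, one extra control input $a_t\in\{0,1\}$ and a known affine cost, such that on a uniformly random member:

(a) the optimal controller thresholds a linear function of the state;

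(b) an adaptive controller with unlimited computation has regret at most $H^{1/3+\epsilon}$ with probability $1-o(1)$;

(c) every efficient controller has regret greater than $H^{2/3-\epsilon}$ with probability $1-o(1)$.

## 7 Related Work

Noiseless nonlinear state equations were studied in [5, 6], and noisy ones in [1]. Closest to this paper is the work of Foster, Rakhlin and Sarkar [2]. They note the fast rate of least squares, ask when computational and statistical efficiency can be combined, and prove the slow rate for GLMtron. Their ReLU recovery bound is exponential in a quantity at least as large as the dimension. Jain, Kowshik, Nagaraj and Netrapalli [3] remove the mixing assumption for activations with a positive minimum slope. They also show that ReLU recovery can require exponentially many samples. That lower bound is statistical and does not limit prediction. In our instances the data determine the weights, and only computation is lacking.

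Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [9, 10] found a quadratic sample gap for halfspaces with random classification noise. Their lower bounds hold for statistical queries and low-degree tests. The idea that a rarely active unit causes such a gap comes from their work. Zhang, Wainwright and Jordan [20] proved a gap between efficient and optimal prediction in sparse regression. Lattice assumptions have given hardness for intersections of halfspaces [14], agnostic ReLU regression [15] and Gaussian mixtures [16]. Those results exclude polynomial-time learning altogether. Our problem is learnable in polynomial time, and the reduction locates its exact exponent.

Several of our tools have precedents. Quadratic features that test a linear equation appear in [14]. Resampling LWE coefficient vectors appears in [17], and the collision estimate in Lemma 4.1 is the usual proof of the leftover hash lemma. Lemma 4.2 is in the spirit of rejection kernels [18]. Rounding Gaussians to bits inside a network, with a penalty for ambiguous bits, follows Daniely and Vardi [19]. The refit in Theorem 3.3(c) is a two-step method from censored regression [22].

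## 8 Conclusions

Under LWE, the efficient fast rate known for activations with a positive minimum slope does not extend to the ReLU or the softplus. The best efficient prediction exponent is $1/2$, and the efficient identification threshold for the ReLU is $\alpha^{-2}$.

These are worst-case statements, and we have not optimized the dependence on $\Lambda$. One case remains open. For the ReLU with Gaussian excitation, our systems have constant memory, but $C_\rho$ is polynomial in $T$. In that setting we exclude fast rates that depend on $\log C_\rho$, as those of [3] do, but not fast rates that are polynomial in $C_\rho$. The softplus result and Corollary 6.1 have no such restriction.

## References

1. Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538.
2. D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681.
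3. P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558.
4. I. Ziemann, S. Tu. Learning with little mixing. NeurIPS 2022.
5. S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. COLT 2019.
6. S. Bahmani, J. Romberg. Convex programming for estimation in nonlinear recurrent models. arXiv:1908.09915.
7. S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NIPS 2011.
8. P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS 1995.
9. I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.
10. I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
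11. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
12. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.
13. D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing 14(13), 2018.
14. A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
15. I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
16. A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. arXiv:2204.02550.
17. D. Boneh, K. Lewi, H. Montgomery, A. Raghunathan. Key homomorphic PRFs and their applications. CRYPTO 2013.
18. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
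19. A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
20. Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT 2014.
21. H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS 2019.
22. S. Khan, J. Powell. Two-step estimation of semiparametric censored regression models. J. Econometrics, 2001.
23. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sciences, 2009.

## A Proofs of the Main Results

In A.1–A.3 we intersect all events with $\{\max_t\|h_t\|\le\Lambda\}$. A failure probability of $O(e^{-\ell})$ per row sums to $O(1/T)$.

### A.1 Proof of Theorem 3.1

Fix a row, drop its index, and write $w_t$ for its noise. Put $D_t(\theta)=\phi(\theta^\top h_t)-\phi(\theta^{\star\top}h_t)$.

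**Least squares.** Let $\Xi(\theta)=\sum_t(4w_tD_t-D_t^2)$. For fixed $\theta$, the variable $D_t$ is determined before $w_t$ is drawn, so $\mathbb E\exp(\Xi/(8\sigma^2))=1$.

With probability $1-O(e^{-\ell})$, all $|w_t|\le2\sigma\sqrt\ell$. Then $\Xi$ is $T\Lambda(8\sigma\sqrt\ell+4\Lambda^2)$-Lipschitz on the ball, so a net with $e^{O(n\ell)}$ points approximates it within $\sigma^2$. Markov's inequality and a union bound give $\sup\Xi\lesssim\sigma^2n\ell$. The minimizer satisfies $\sum D_t^2\le2\sum w_tD_t$, and therefore

$$\sum_tD_t(\hat\theta)^2\le\Xi(\hat\theta)\lesssim\sigma^2n\ell .\tag{A.1}$$

**Gradient descent.** Let $g=\frac1T\sum_tw_th_t$. Each coordinate of $\sum_tw_th_t\mathbf 1\{\|h_t\|\le\Lambda\}$ is subgaussian with variance proxy $\sigma^2\Lambda^2T$. Hence $\|g\|\le\bar g:=3\sigma\Lambda\sqrt{n\ell/T}$ with probability $1-O(e^{-\ell})$. Note that $\bar g^2\ge1/T$.

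The loss is convex and $\Lambda^2$-smooth. After $\tau$ projected steps it is within $\Lambda^4/(2\tau)$ of its minimum on the ball [23, Theorem 3.1]. With $\Delta=\|\hat\theta-\theta^\star\|$, this gives

$$\mathcal B:=\frac1T\sum_t\int_{\theta^{\star\top}h_t}^{\hat\theta^\top h_t}\big(\phi(x)-\phi(\theta^{\star\top}h_t)\big)dx=\hat{\mathcal L}(\hat\theta)-\hat{\mathcal L}(\theta^\star)+g^\top(\hat\theta-\theta^\star)\le\frac1T+\bar g\Delta .\tag{A.2}$$

Since $\phi$ is nondecreasing and 1-Lipschitz, each integral is at least $D_t^2/2$. As $\Delta\le2\Lambda$, we get $\frac1T\sum D_t^2\lesssim\bar g\Lambda$. Summing over the rows proves both claims. ∎

### A.2 Proof of Lemma 3.2

Fix a nonzero row and let $\bar\theta=\theta^\star/\|\theta^\star\|$. For $t\ge1$, the state $h_t$ is Gaussian given the past, with covariance $(1+\sigma^2)I$. Let $G_t$ be its standardized component along $\bar\theta$. The neuron fires exactly when $G_t$ exceeds a threshold $b_t$ determined by the past.

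With probability $1-e^{-\ell}$, all $G_t\le2\sqrt\ell$. On this event, $N_t=\mathbf 1\{G_t>b_t,\ b_t\le2\sqrt\ell\}$ is the firing indicator.

Condition on the past and on $N_t=1$. By the Mills ratio bound, $G_t$ has density at most $(b_t)_++1\le3\sqrt\ell$. The orthogonal component of $h_t$ is still an independent Gaussian. A unit vector $v$ has a component of length at least $1/\sqrt2$ either along $\bar\theta$ or orthogonal to it. So $v^\top h_t$ has density at most $5\sqrt\ell$, and $|v^\top h_t|<\lambda$ has probability at most $1/4$. This also applies to $v=\bar\theta$.

Let $N_t'=N_t\mathbf 1\{\bar\theta^\top h_t\ge\lambda,\ |v^\top h_t|\ge\lambda\}$. Given $N_t=1$ and the past, $N'_t=1$ with probability at least $1/2$. Thus $\prod_t2^{-N_t'}(4/3)^{N_t}$ is a supermartingale. With probability $1-e^{-x}$,

$$\sum_tN_t'\ge0.4\sum_tN_t-2x .$$

Take a union bound over a $\lambda/(2\Lambda)$-net of the sphere, with $x=O(n\ell)$. Moving to the nearest net point changes $v^\top h_t$ by at most $\lambda/2$. The same argument applies to either half of the trajectory. ∎

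### A.3 Proof of Theorem 3.3

For $a>0$ and any $b$,

$$|b_+-a|\ge|b-a|\wedge a,\qquad\int_a^b(x_+-a)\,dx\ge\tfrac14|b-a|\,(|b-a|\wedge a).$$

Apply Lemma 3.2 in the direction of $\hat\theta-\theta^\star$. It gives

$$\frac1T\sum_tD_t^2\gtrsim\frac\alpha\ell\,(\Delta\wedge\|\theta^\star\|)^2,\qquad\mathcal B\gtrsim\frac\alpha\ell\,\Delta\,(\Delta\wedge\|\theta^\star\|).$$

The first inequality and (A.1) prove (a). Part (b) is immediate if $\Delta\le\bar g$. Otherwise (A.2) gives $\mathcal B\le2\bar g\Delta$, and the second inequality proves (b).

For (c), run gradient descent on the first half of the trajectory to get $\tilde\theta$. By (b) and the condition on $T$, we have $\|\tilde\theta-\theta^\star\|\le\lambda/(3\Lambda^2)$. In the second half, keep the times with $\tilde\theta^\top h_t\ge\lambda/(2\Lambda)$.

The neuron fires at every kept time, so $y_t=\theta^{\star\top}h_t+w_t$ there. The kept times also include all those that Lemma 3.2 supplies in the second half. Let $\hat\theta$ be the linear least squares fit to the kept data over $\|\theta\|\le\Lambda$. Each selection is made before $w_t$ is drawn, so the proof of (A.1) applies. Hence

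$$\alpha T\Delta^2/\ell\lesssim\sum_{t\text{ kept}}\big((\hat\theta-\theta^\star)^\top h_t\big)^2\lesssim\sigma^2n\ell .\qquad∎$$

### A.4 Proof of Lemma 4.1

Let $\omega=e^{2\pi\mathrm i/Q}$ and $Z=\lfloor Q/(8k)\rfloor$, so that $2Z\ge Q/(5k)$. Take independent uniform

$$X\in\Omega^{m\times k},\qquad v\in\mathbb Z_Q^m,\qquad\zeta\in\{-Z,\dots,Z\}^k,$$

and put $\xi=X^\top v+\zeta\bmod Q$. Given $v$, the coordinates of $\xi$ are i.i.d. with some law $P_v$.

**Most $v$ are good.** Let $\chi_v=Q\sum_aP_v(a)^2-1\ge0$. Distinct $x,x'\in\Omega^m$ remain distinct modulo $Q$, so $v^\top(x-x')$ is uniform. Splitting the collision probability according to whether $x=x'$ gives

$$\mathbb E\chi_v\le\frac{Q\,R^{-m}}{2Z+1}\le5kR^{-m}.$$

Call $v$ *good* if $\chi_v\le1/k$. By Markov's inequality, $v$ is bad with probability at most $\eta$.

**The ideal triple.** Let $e$ be an independent LWE error, and define

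$$\beta=\mathbb E\,\omega^e,\qquad C_0=\mathbb E\cos(2\pi\zeta_1/Q),\qquad S_0=\mathbb E\sin(2\pi|\zeta_1|/Q).$$

These real numbers are computable. Both $\beta$ and $C_0$ are $1-O(k^{-2})$, so $\beta C_0^k\ge1/4$. Also $S_0\ge4\,\mathbb E|\zeta_1|/Q\ge2Z/Q\ge1/(5k)$. Set

$$Y=\mathbf 1\{v\text{ good}\}\,\frac{\omega^{\xi^\top s+e}}{\beta C_0^k},\qquad\tilde s_j=\frac{C_0\operatorname{sign}(\zeta_j)}{\mathrm iS_0},$$

with $\operatorname{sign}(0)=0$. The bounds on $Y$ and $\tilde s$ follow.

Because $s_j=\pm1$ and $\zeta_j$ is symmetric, we have $\mathbb E\,\omega^{\zeta_js_j}=C_0$ and $\mathbb E[\tilde s_j\omega^{\zeta_js_j}]=C_0s_j$. Independence and multilinearity now give

$$\mathbb E\big[Yf[\tilde s]\,\big|\,X,v\big]=\mathbf 1\{v\text{ good}\}\,\omega^{v^\top Xs}f(s).$$

The entries of $Xs$ are smaller than $Q$ in absolute value. So the average of $\omega^{v^\top Xs}$ over all $v$ is $\mathbf 1\{Xs=0\}$. The bad $v$ contribute a term $\mathrm{err}(X)$ of modulus at most $\eta$.

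**Sampling it.** Draw $v$ and compute $P_v$ by enumeration, which takes polynomial time because $m$ is constant. If $v$ is bad, draw $X$ and $\zeta$ directly and put $Y=0$.

If $v$ is good, the likelihood ratio $r(\xi)=\prod_j\big(QP_v(\xi_j)\big)$ has second moment $(1+\chi_v)^k\le3$ under the uniform law. Therefore $P_v^{\otimes k}(r>K)\le3/K$, where we take $K=4k^J$. Request up to $K^2$ LWE samples. Accept each with probability $r(\xi)\mathbf 1\{r(\xi)\le K\}/K$, and stop at the first acceptance. All trials fail with probability at most $e^{-K/2}$.

The accepted $\xi$ has law $P_v^{\otimes k}$ conditioned on $r\le K$, and it is independent of its error $e$. For each $j$, sample the $j$th column of $X$ and $\zeta_j$ from their conditional law given $(v,\xi_j)$, again by enumeration. The second component of the accepted sample gives $Y$. The total TV error is at most $4/K=k^{-J}$. ∎

### A.5 Proof of Lemma 4.2

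Let $\varphi$ be the standard normal density and let $\mathrm{He}_j$ be the Hermite polynomials. We use

$$\frac{\varphi(y-a)}{\varphi(y)}=1+\sum_{j\ge1}a^j\frac{\mathrm{He}_j(y)}{j!},\qquad\int\mathrm{He}_j\mathrm{He}_{j'}\,\varphi=j!\,\mathbf 1\{j=j'\}.\tag{A.3}$$

For $1\le j\le J$, let $\psi_j$ be $\mathbf 1\{|y|\le\sqrt k\}\mathrm{He}_j(y)/j!$ minus its Gaussian mean. Then $\sup|\psi_j|=O(k^{j/2})$, and $\psi_j$ is within $e^{-\Omega(k)}$ of $\mathrm{He}_j/j!$ in $L^1(\varphi)$.

Compute the multilinear expansion of each function $\mu^j$; these have bounded degree. Define

$$D(y)=\operatorname{Re}\sum_{j=1}^JY\,(\mu^j)[\tilde s]\;\psi_j(y).$$

Submultiplicativity gives $|(\mu^j)[\tilde s]|\le(2/k)^j$, so $\sup|D|=O(k^{-1/2})$. Also $\int D\varphi=0$. Hence $\varphi(1+D)$ is a density, and we draw from it by rejection sampling.

Let $\Psi=\sum_{j\le J}\mu(s)^j\psi_j$, so that $|\Psi|\le1/2$. By Lemma 4.1, the density of the output given $\mathcal D$ is

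$$q=q'-\operatorname{Re}(\mathrm{err}(X))\,\Psi\varphi,\qquad\text{where}\quad q'=\big(1+\mathbf 1\{Xs=0\}\Psi\big)\varphi .$$

Since $q'\ge\varphi/2$, we have $\mathrm{KL}(q\|q')\le\int(q-q')^2/q'\le\eta^2$.

If $Xs\ne0$, then $q'=\varphi$. If $Xs=0$, then (A.3) shows that $q'$ is within $2(2/k)^{J+1}+e^{-\Omega(k)}\le k^{-J}$ of $\mathcal N(\mu(s),1)$ in total variation. ∎

### A.6 Proof of Lemma 4.3

Set $W=k^{10}R^2$ and $M=k^{17}R^2\le R^3$. For the ReLU take $L=m$ and $c_0=1/k$. For the softplus take $L=1$ and $c_0=-\log k$. Put $t_0=2L+3$.

We write $x\leftarrow E$ to mean that the pre-activation of neuron $x$ is the linear function $E$ of the previous state. A *source* is a neuron whose row is zero.

**Step 1: The network.** It has four parts.

*Reference.* There are $M^2$ sources, and $M^2$ further neurons that each read a different source with weight one. From time 2 on, these further neurons are i.i.d. at each time, with subgaussian norm $O(1)$ and a known mean $\bar\mu\ge1/2$. The neuron $x_{\rm ref}$ reads their sum with weight $1/(M\bar\mu)$.

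*Bits.* Let $\iota=(i,j,l)$ range over $1\le i\le m$, $1\le j\le k$ and $0\le l<\log_2R$. There are at most $k^2$ such indices. For each one, take two sources $x_0^\pm$ and, for stages $a=1,\dots,L$, neurons

$$r_a^\pm\leftarrow\pm M^2(x_{a-1}^+-x_{a-1}^-),\qquad x_a^\pm\leftarrow x_{\rm ref}-r_a^\mp .$$

Let $d_\iota=x_L^+-x_L^-$ be the output of chain $\iota$.

*Products.* For each ordered pair of indices take neurons $\pi^\pm_{\iota\iota'}\leftarrow\pm(d_\iota+d_{\iota'})$. Define the following linear functions of the state:

$$F_{\iota\iota'}=\frac{\pi^+_{\iota\iota'}+\pi^-_{\iota\iota'}-x_{\rm ref}}M,\qquad\Gamma_{jj'}=\sum_{i,l,l'}2^{l+l'}F_{(i,j,l)(i,j',l')},$$

$$V=\frac1M\sum_\iota\Big(x_{\rm ref}-\frac{\pi^+_{\iota\iota}+\pi^-_{\iota\iota}}2\Big).$$

*Target.* The last neuron is read by no neuron. Its row is given by

$$\theta_s^\top h=c_0\,x_{\rm ref}/M-WV-2k\,s^\top\Gamma s .\tag{A.4}$$

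**Step 2: Size and stability.** With probability $1-e^{-\Omega(k^2)}$, all entries of all $z_t+w_t$ are at most $k-1$ in absolute value, and the pre-activation producing $x_{\rm ref}$ is within $k$ of $M$ at times $3,\dots,T$. Call this event $\mathcal G$. Since $|\phi(x)-x_+|\le1$, on $\mathcal G$:

- every neuron is within $k$ of the positive part of its pre-activation;
- $|x_{\rm ref}-M|\le2k$ from time 3 on.

Summing coefficients in (A.4) gives $\|\theta_s\|_1\le|c_0|/M+2k^{-5}+6mk^{-14}\le1/2$. The first property of $\mathcal G$ alone gives, at all times,

$$|x_{\rm ref}|\le5kM,\qquad|x_a^\pm|\le6kM,\qquad|r_a^\pm|\le13kM^3,\qquad|\pi^\pm|\le25kM,\qquad|\theta_s^\top h|\le13kM .$$

Also $n\le3M^2$, and only $O(k^2)$ weights exceed $2$ in absolute value, each being $\pm M^2$. So $n$, $\|\Theta_s\|_F$ and $\|h_t\|$ are at most $M^5\le\Lambda$.

The network is acyclic with depth $2L+4$. It therefore forgets $h_0$ after that many steps, and it is $((2\Lambda)^{2L+4},1/2)$-stable. This gives the stated values of $C_\rho$.

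For $j\ne j'$, the weight of $\theta_s$ on $\pi^+_{(1,j,0)(1,j',0)}$ is $-2ks_js_{j'}/M$. Its magnitude exceeds $1/\Lambda$, and these signs determine $\pm s$. This proves (a).

**Step 3: Uniform bits.** For $t\ge t_0$, let $d_{t,\iota}$ be the value of $d_\iota$ at time $t-1$, and let $b_{t,\iota}$ be its sign. Define

$$(X_t)_{ij}=\sum_l2^l\,b_{t,(i,j,l)}.$$

Call $t$ clean if $|d_{t,\iota}|\ge M-5k$ for every $\iota$.

Trace $d_{t,\iota}$ backward along its chain, one pair of neurons per time step, to the sources $x_0^\pm$ at time $t-2L-1$. Different pairs $(t,\iota)$ use disjoint sets of excitation and noise variables along these paths. They share only the reference, which does not depend on the chains.

Exchange the $+$ and $-$ excitation and noise variables along one path. This preserves their joint law, negates that $d_{t,\iota}$, and leaves every other $d_{t',\iota'}$ unchanged. Hence the signs are i.i.d. uniform and independent of the absolute values. It follows that the $X_t$ are i.i.d. uniform and independent of $\mathcal C$.

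To sample $\mathcal D$ given $(X_t)$, draw all the excitation and noise, make the exchange on each path whose sign is wrong, and recompute the states. This proves (b).

**Step 4: Clean times.** Work on $\mathcal G$ along one path. All reference values used by the path come from time 3 or later.

Suppose $x_{a-1}^+-x_{a-1}^-\ge2/M$. Then $r_a^+\ge2M-k$ and $|r_a^-|\le k$, so $|x_a^+-M|\le4k$ and $|x_a^-|\le k$. The negative case is symmetric. Thus, once a difference has magnitude at least $2/M$, all later differences have magnitude at least $M-5k$.

Given the past, each difference is Gaussian with variance 4, so it lies in $(-2/M,2/M)$ with probability at most $1/M$. Consequently

$$\mathbb P(\mathcal G\text{ holds and }t\text{ is not clean})\le k^2M^{-L}.$$

Markov's inequality gives $|\mathcal C|\ge T/2$ with probability $1-o(1)$. For the ReLU, $Tk^2M^{-m}\le k^2/R$, so with probability $1-o(1)$ every time in $[t_0,T)$ is clean. We assume these events from now on.

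**Step 5: The target's input.** Fix $t\ge t_0$. Whether or not $t$ is clean, $x_L^\pm\in[-k,M+4k]$ at time $t-1$. So each term of

$$\delta=\sum_\iota\Big(1+\frac{5k}M-\frac{|d_{t,\iota}|}M\Big)$$

is nonnegative, and $|d_{t,\iota}/M-b_{t,\iota}|\le\delta+5k/M$. Using $|b+b'|=1+bb'$ for signs $b,b'$, we obtain

$$|F_{\iota\iota'}-b_{t,\iota}b_{t,\iota'}|\le2\delta+14k/M,\qquad|V-\delta|\le8k^3/M .$$

Every entry of $\Gamma-X_t^\top X_t$ is therefore at most $mR^2(2\delta+14k/M)$ in absolute value. With $I=W\delta\ge0$, equation (A.4) becomes

$$\theta_s^\top h_t=c_0-I-2k\|X_ts\|^2+\nu(s).$$

Here $I$ and the quadratic polynomial $\nu$ are computable from $\mathcal D$, and

$$\|\nu\|_*\le\frac{2k|c_0|}M+\frac{8k^3W}M+50k^5mR^2\Big(2\delta+\frac{14k}M\Big)\le k^{-4}(I+9).$$

At clean times, $I\le10k^{-4}$.

If $I>2k$ or $X_ts\ne0$, then $\theta_s^\top h_t\le-k$, so $0\le\phi(\theta_s^\top h_t)\le e^{-k}$. When $I>2k$ we may thus take $\mu_t=0$. Otherwise $\|\nu\|_*\le3k^{-3}$, and we define $\mu_t$ as follows.

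- *ReLU.* The time is clean, so $\mu_t=1/k-I+\nu$ is positive. It equals $\phi(\theta_s^\top h_t)$ when $X_ts=0$.
- *Softplus.* The function $x\mapsto\phi(c_0-I+x)=\log(1+e^{x-I}/k)$ is analytic and bounded by $1$ on the closed unit disc. Its Taylor coefficients are therefore at most $1$ in absolute value, and its constant term is at most $1/k$. Let $\mu_t$ be its Taylor polynomial of degree $J$, evaluated at $\nu$. The remainder is at most $2(3k^{-3})^{J+1}\le k^{-J}$.

In both cases $\|\mu_t\|_*\le2/k$, and $\mu_t\ge0.9/k$ at clean times. This proves (c). ∎

### A.7 Proofs of Theorems 5.1 and 5.2

**Lemma A.1 (Decoding).** Let $X_t$ be i.i.d. uniform in $\Omega^{m\times k}$, indexed by an independent set of polynomial size, and let $P=\{t:X_ts=0\}$. A polynomial-time procedure, given $(X_t)$ and a set $\hat P$ that may depend on everything, has the following guarantee. The probability that $|P|\ge k^3$ and $|\hat P\triangle P|\le|P|/k^2$, but the procedure fails to return $\{s,-s\}$, is $o(1)$.

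*Proof.* Draw $k-1$ independent uniform elements of $\hat P$, and compute the common kernel of the first rows of the corresponding matrices.

Under the two conditions, these draws can be coupled to agree with uniform draws from $P$, except with probability $1/k$. The draws from $P$ are distinct except with probability $1/k$. Given $P$ and distinct draws from it, the rows are i.i.d. uniform in $\Omega^k\cap s^\perp$, a set of at least $R^{k-1}/k$ points.

A subspace of dimension at most $k-2$ contains at most $R^{k-2}$ points of $\Omega^k$, since some $k-2$ coordinates determine its points. Each new row thus fails to increase the rank with probability at most $k/R$. The rows span $s^\perp$ except with probability $k^2/R$. ∎

Take $m=\lceil100/\epsilon\rceil$ and $\mathcal F_T=\{\Theta_s\}$. Since $T^\epsilon\ge R^{199}$, Lemma 4.3(a) gives Theorem 5.1(a).

**The reduction.** Given LWE samples, build a trajectory as follows.

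1. Draw independent triples $(X_t,Y_t,\tilde s_t)$ for $t_0\le t<T$ by Lemma 4.1.
2. Sample $\mathcal D$ given $(X_t)$ with fresh randomness, and compute the $\mu_t$. Abort if some $\|\mu_t\|_*>2/k$.
3. For $t\ge t_0$, draw $y_t$ by Lemma 4.2.
4. For each $t<t_0$, choose a uniform multiple of $1/k$ in $[0,\Lambda]$ and add a standard normal variable to obtain $y_t$.
5. Draw independent standard normal $z_t[n]$, and set $h_{t+1}[n]=y_t+z_t[n]$.

Call step 4 *correct* if each choice is the grid point nearest to $\phi(\theta_s^\top h_t)$, with ties broken in a fixed way. This has probability $(k\Lambda+1)^{-t_0}=k^{-O(1)}$ whatever the other variables are. So conditioning on it does not change their law. We condition on it from now on.

In the true system, the variables $h_{t+1}[n]-z_t[n]$ are independent given $\mathcal D$, with laws $\mathcal N(\phi(\theta_s^\top h_t),1)$. With ideal triples, the simulated $y_t$ are also independent given $\mathcal D$. By Lemmas 4.1–4.3, additivity of KL and Pinsker's inequality, the simulated and true trajectories are at TV distance at most

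$$\eta\sqrt T+3Tk^{-J}+t_0/k+o(1)=o(1),$$

because $\eta\sqrt T=5k^2/\sqrt R$.

**Prediction.** Suppose an efficient learner has $\mathcal E\le T^{-1/2-\epsilon}$ with probability bounded away from zero, for infinitely many $k$. Note that $T^{-1/2-\epsilon}\le R^{-m-2}$. On a true trajectory, set

$$P=\{t\in\mathcal C:X_ts=0\},\qquad\hat P=\{t\in\mathcal C:\hat f_t[n]\ge1/(2k)\}.$$

By Lemma 4.3 and a Chernoff bound, $|P|\ge pT/4\ge k^3$ with probability $1-o(1)$. By Lemma 4.3(c), each time in $\hat P\triangle P$ contributes at least $1/(9k^2)$ to $T\mathcal E$. When the learner succeeds, (4.1) gives

$$\frac{|\hat P\triangle P|}{|P|}\le\frac{36k^2\mathcal E}p\le\frac{36k^2}R\le\frac1{k^2}.$$

Lemma A.1 then recovers $\pm s$ with probability bounded away from zero. The same is true on the simulated trajectory when step 4 is correct. Choosing the sign at random finds $s$ with probability $k^{-O(1)}$ in time $k^{O(1)}$, contrary to Assumption 1.

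For evaluation on an independent trajectory, simulate two trajectories and decode from the second. The final claim of Theorem 5.1 follows by taking $\epsilon<c/(C+2)$.

**Identification.** The ReLU target fires at every time in $P$, so $\alpha\ge p/4\ge T^{-1/2-\epsilon}$ with probability $1-o(1)$. The bound of Theorem 3.3(a) is then at most $T^{-1/4+2\epsilon}$. This is smaller than $\|\theta_s\|$, so it bounds the error of least squares.

An estimate within $T^{-\epsilon}\le1/\Lambda$ reveals $\pm s$ by Lemma 4.3(a). The same reduction therefore excludes an efficient estimator with that accuracy. ∎

## B Proofs of the Corollaries

### B.1 Proof of Corollary 6.1

Index the entries of $u_t$ by $\iota$. Keep only the product neurons and the target, and let the product neurons read the input directly:

$$\pi^\pm_{\iota\iota'}\leftarrow\pm M\big(u[\iota]+u[\iota']\big).$$

In the definitions of $F$, $V$ and (A.4), replace $x_{\rm ref}$ by $(\pi^+_{\iota\iota}+\pi^-_{\iota\iota})/2$ for one fixed $\iota$. When the noise entries are bounded by $k-1$, this is within $k$ of $M$ from time 1 on.

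Step 5 of A.6 now applies with $d_{t,\iota}=Mu_{t-1}[\iota]$ and $t_0=1$, and every time is clean. The only nonzero row of $A$ is $\theta_s$. It has $\ell_1$ norm at most $1/2$ and does not read the target, so $\|A\|\le1/2$ and $A^2=0$. The argument of A.7 is unchanged. ∎

### B.2 Proof of Corollary 6.2

Use the matrices of the ReLU family with $\gamma=T^{-1/2-3\epsilon}$. While $\|h_t\|\le\Lambda$, the leaky and ReLU updates differ in norm by at most $\gamma\Lambda^2\le T^{-1/2-\epsilon}$. By induction on time, the state bounds in Step 2 of A.6 still hold, so the leaky systems have size $\Lambda$.

Stop both trajectories when they leave this ball. Their relative entropy is then at most $T^{-2\epsilon}$, so their TV distance is $o(1)$. A learner with error $T^{-1/2-2\epsilon}$ on the leaky systems would thus have error at most $2T^{-1/2-2\epsilon}+2/T$ on the ReLU systems, with nearly the same probability. This contradicts Theorem 5.1.

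Finally, $(\Lambda\ell)^C\gamma^{-1+c}/T\le T^{-1/2-2\epsilon}$ for small enough $\epsilon$ and large $T$. ∎

### B.3 Proof of Corollary 6.3

Start from the ReLU systems of B.1 and add $-2ka_t$ to the target's pre-activation. Call step $t$ *open* if $a_t=0$. The cost of step $t$ is

$$\frac{1-a_t}{2k}-h_{t+1}[n].$$

Take $H=\lfloor T/(4p)\rfloor$, which is computable and lies in $[R^{3m-2},R^{3m}]$. The noise entries are bounded by $k-1$ over this horizon with probability $1-e^{-\Omega(k^2)}$, and we assume this.

Let $P=\{1\le t<H:X_ts=0\}$. The target has mean in $[0.9/k,2/k]$ at open steps in $P$, and mean zero at all other steps. With probability $1-o(1)$, $T/8\le|P|\le T/2$.

**(a)** No neuron reads the target, so it is optimal to minimize the current cost. The optimal controller opens exactly when $\theta_s^\top h_t\ge1/(2k)$, that is, on $P$. Each wrong action adds between $1/(3k)$ and $2/k$ to the regret.

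**(b)** Open steps $1,\dots,\lceil k^4/p\rceil$, choose $s$ by maximum likelihood, and act optimally for that choice afterwards. For $s'\ne\pm s$,

$$\mathbb P(Xs=0,\ Xs'\ne0)\ge p-R^{-2m}\ge p/2 .$$

Except with probability $e^{-\Omega(k^4)}$, at least $k^4/4$ of the initial steps are of this kind. The two sequences of means are then at squared distance at least $k^2/5$, so $s'$ beats $s$ with probability at most $e^{-k^2/40}$. A union bound over $2^k$ candidates shows that we select $\pm s$ with probability $1-o(1)$, and $\theta_{-s}=\theta_s$. The regret is at most $k^4/p\le R^{m+2}\le H^{1/3+\epsilon}$.

**(c)** Suppose an efficient controller has regret at most $H^{2/3-\epsilon}\le T/k^4$ with probability bounded away from zero, for infinitely many $k$. Let $\hat P$ be its set of open steps $t\ge1$. When it succeeds, $|\hat P\triangle P|\le3T/k^3$. It then opens at most $T$ steps, and $\hat P$ meets the conditions of Lemma A.1.

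Simulate the interaction as in A.7, and abort if the controller opens more than $T$ steps. At step 0 and at closed steps, the response is standard normal. At the other open steps, use Lemma 4.2, with the past responses and the controller's randomness included in $\mathcal D$. These data are independent of $(Y_t,\tilde s_t)$ given $X_t$, so the lemma applies.

By the chain rule for KL over at most $T$ open steps, the simulation is within TV distance $\eta\sqrt T+2Hk^{-J}+o(1)=o(1)$ of the true stopped interaction. Lemma A.1 recovers $\pm s$ in polynomial time, contradicting Assumption 1. ∎
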